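# Optimal False-Alarm Rates for Runtime Validation of Lipschitz-continuous Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A runtime monitor for a black-box model searches for a parameter that explains the observed trace, and raises an alarm if it runs out of time. This paper determines how often the best monitor raises a false alarm. We consider $L$-Lipschitz models with a fixed number $p\ge2$ of outputs, an acceptable error $\epsilon$, and nominal traces whose parameter and noise have a bounded density. For parameters in $[0,1]^n$, with $n$ fixed, we find the minimax false-alarm rate up to constant factors. Any fixed rate below $1/16$ takes $\Theta((L/\epsilon)^{np/(n+p)})$ model evaluations. When $n=p$, this is the square root of what random sampling or grid search needs, although no inconsistent trace is ever accepted. On every complete separable metric space with a known reference measure, one geometric quantity gives the optimal budget, up to polylogarithmic factors and a constant factor in the rate, and two batches of evaluations attain it. On the cube we also find the optimal exponent for adversarial bounded noise with vanishing slack and, for $p>n$ and budgets below the grid size, the optimal tradeoff between stored and runtime evaluations.

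## 1. Introduction

A safety argument for an autonomous system holds only while the system behaves like its model. Runtime validation checks this by asking whether some value of the model's unknown parameters reproduces the latest trace, up to an acceptable error. The check has a deadline, and every alarm triggers a fallback action. A designer therefore needs to know how many false alarms a given amount of computation entails.

For models with algebraic structure, inconsistency can be certified by convex optimization (Prajna, 2006; Ozay et al., 2014). Jin et al. (2020) invalidate unknown Lipschitz systems through abstractions built from data. The ModelGuard method of Carpenter et al. (2021) needs only an executable model and its Lipschitz constant. It samples parameters at random and estimates the fraction of the parameter space that it has ruled out. Its authors observed that consistent traces are recognized long before this fraction becomes large. They suggested treating a trace that is still unexplained after a short time as inconsistent, and they left open how samples could be re-used between traces. They did not analyze the false alarms that such a timeout produces.

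Existing complexity results are pessimistic. Solving or refuting Lipschitz equations in $n$ unknowns to accuracy $\epsilon$ takes order $(L/\epsilon)^n$ evaluations in the worst case (Sikorski, 1984; Novak, 1988). Bachoc et al. (2021) and Zhao (2026) give sharp instance-dependent costs for certified Lipschitz optimization. These still reach $(L/\epsilon)^n$ on flat residuals, and Zhao shows that randomization does not help. Minimax bounds for sampling (Achddou et al., 2019; Holzmüller and Bach, 2025) also concern a worst-case scalar function. Agapiou et al. (2017) analyze one particular method, sampling from the prior, and Pan et al. (2026) study stored solutions in parametric optimization. To our knowledge, the optimal cost of validation was not known when the model is arbitrary but the trace is generated by the model itself. This is the setting in which false alarms occur.

We show that this setting has a strictly smaller exponent, $np/(n+p)$, where $p$ is the number of outputs. The optimal monitor evaluates the model on a coarse grid, discards the cells that cannot explain the trace, and samples from the rest. Sampling outside eliminated regions is a known device (Malherbe and Vayatis, 2017), as is rejection sampling under a learned envelope (Erraqabi et al., 2016). What is new is the false-alarm bound, the proof that no adaptive method improves on it, and its extension to spaces that have no useful grid.

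Our contributions, for $p\ge2$, are: 1) the minimax false-alarm rate on a cube, up to constants depending on $n$ and $p$; 2) a characterization of the optimal budget on any complete separable parameter space, up to polylogarithmic factors and a constant factor in the rate; 3) matching bounds on a cube for adversarial bounded noise with small slack; 4) matching bounds on a cube for sample re-use, when $p>n$ and the budgets are below the grid size.

Section 2 defines the problem and Section 3 presents the monitors and the four theorems. Section 4 works through examples and Section 5 concludes. The longer proofs are in the appendices.

## 2. Problem Formulation

This section fixes notation and then defines monitors and their false-alarm rates.

### 2.1 Notation and Preliminaries

We write $\|\cdot\|$ for the infinity norm, $Q(z,r)=\{y:\|y-z\|\le r\}$, $[k]=\{1,\dots,k\}$, and $\log$ for the base-2 logarithm. The parameter space $(\mathcal X,d)$ is a complete separable metric space with a Borel probability measure $\pi$. *The cube* means $\mathcal X=[0,1]^n$ with the infinity norm and uniform $\pi$. Sets are *$t$-separated* if points of different sets are at distance at least $t$.

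Unless stated otherwise, the constants $c,C>0$ and those implied by $\lesssim,\gtrsim,\asymp$ depend only on $n$ and $p$. We define
$$\psi(v)=(1+v)^p-1,\qquad v\ge0 .$$
This function is increasing and convex. It satisfies $\psi(v)\asymp v+v^p$, and $\psi(\lambda v)\le\lambda^p\psi(v)$ for $\lambda\ge1$.

**Definition 1 (Model and Consistency).** A model is an $L$-Lipschitz map $G:\mathcal X\to\mathbb R^p$. Given $\epsilon>0$, a *witness* for a trace $y\in\mathbb R^p$ is a point $x$ with $\|G(x)-y\|\le\epsilon$. The trace is *consistent* if it has a witness.

This is the notion of Carpenter et al. (2021). The control input is known at runtime, so we suppress it until Section 3.5. We put $\Lambda=L/\epsilon$.

### 2.2 Problem Statement

**Definition 2 (Monitor).** A monitor with budget $K\ge1$ is a randomized algorithm that knows $\mathcal X,\pi,L,\epsilon$. It receives $y$, evaluates $G$ at no more than $K$ adaptively chosen points, and then accepts or alarms. For every model and every inconsistent trace, it must alarm with probability at least $1/2$. It is *sound* if it always alarms on such traces.

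All the monitors we construct are sound. Our lower bounds hold for all monitors, including those that accept without a witness.

**Definition 3 (Nominal Trace).** Fix $B\ge1$, and let $P_0$ be the product of $\pi$ and the uniform law on $Q(0,\epsilon)$. A nominal trace is $y=G(x)+w$, where the law of $(x,w)$ has density at most $B$ with respect to $P_0$.

Nominal traces are consistent, so an alarm on one is false. Their law is unknown to the monitor and may be chosen adversarially for each $G$, in the spirit of smoothed analysis (Spielman and Teng, 2004).

**Problem 1.** Determine
$$\delta^*(K)=\inf_{\text{monitors with budget }K}\ \sup_{G,\ \text{nominal laws}}\mathbb P[\text{alarm}],$$
or the least budget $K^*(\delta)$ for which $\delta^*(K)\le\delta$.

## 3. Model Validation with Optimal False-Alarm Rates

Section 3.1 examines plain sampling. Sections 3.2 and 3.3 address Problem 1 on the cube and on general spaces. Sections 3.4 and 3.5 treat adversarial noise and sample re-use.

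### 3.1 Naive Approach

Suppose a monitor chooses its samples without looking at $y$, and accepts only when one of them is a witness. Grid search and ModelGuard with a timeout are of this kind. On the cube, let $q=\min\{n,p\}$ and $G(x)=L(x_1,\dots,x_q,0,\dots,0)$. Under $P_0$, any fixed point is a witness with probability at most $(4/\Lambda)^q$. Such a monitor thus needs order $\Lambda^{\min\{n,p\}}$ evaluations even for this linear model.

### 3.2 Two-Round Sampling on a Cube

Algorithm 1 uses a first batch of evaluations to decide where to place the second.

> **Algorithm 1 (Two-Round Monitor).**
> *Require:* a trace $y$; disjoint Borel strata $C_1,\dots,C_J$ with anchors $c_j\in\mathcal X$ and radii $r_j$; a sample size $N$.
>
> 1. Evaluate $z_j=G(c_j)$ for all $j$. Accept if $\|z_j-y\|\le\epsilon$ for some $j$.
> 2. Let $S_y$ be the union of the strata with $\|z_j-y\|\le\epsilon+r_j$. Alarm if $\pi(S_y)=0$.
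> 3. Evaluate $G$ at $N$ independent points drawn from $\pi(\cdot\mid S_y)$. Accept if one is a witness, and alarm otherwise.

The algorithm is sound for any choice of strata and radii.

**Lemma 1.** *Let $E$ be the complement of $\bigcup_j\{x\in C_j:\|G(x)-z_j\|\le r_j\}$. On a nominal trace, Algorithm 1 alarms with probability at most*
$$B\Big(\pi(E)+\frac1{eN}\sum_j\pi(C_j)\,\psi(r_j/\epsilon)\Big).\tag{1}$$

*Proof.* It suffices to treat the law $P_0$ and multiply by $B$. Let $s(y)$ be the $\pi$-measure of the witnesses for $y$ outside $E$. All of them lie in $S_y$. On the event $x\notin E$, the trace has sub-probability density $s(y)/(2\epsilon)^p$.

There is no alarm if $y$ lies in $Y_0=\bigcup_jQ(z_j,\epsilon)$. For any other $y$ with $s(y)>0$, the alarm probability is at most $\exp(-Ns(y)/\pi(S_y))$. Since $se^{-Ns/a}\le a/(eN)$ for $a>0$,
$$\mathbb P[\text{alarm},\,x\notin E]\le\frac{1}{eN(2\epsilon)^p}\int_{\mathbb R^p\setminus Y_0}\pi(S_y)\,dy=\frac1{eN}\sum_j\pi(C_j)\frac{\operatorname{vol}(Q(z_j,\epsilon+r_j)\setminus Y_0)}{(2\epsilon)^p}.$$
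The last ratio is at most $\psi(r_j/\epsilon)$ because $Q(z_j,\epsilon)\subseteq Y_0$. ∎

The intuition is that a trace is hard to explain only if it has few witnesses, and the model produces such a trace correspondingly rarely.

**Theorem 1.** *On the cube, let $p\ge2$, $K\ge2$ and $\rho=\Lambda K^{-1/n}$. Then*
$$\min\Big\{\frac1{16},\ \frac{cB\,\psi(\rho)}K\Big\}\ \le\ \delta^*(K)\ \le\ \frac{B\,\psi(2\rho)}K .$$
*Consequently, for $\Lambda\ge1$ and $0<\delta<1/16$,*
$$K^*(\delta)\asymp\Big(\frac{B\Lambda^p}{\delta}\Big)^{n/(n+p)}+\Big(\frac{B\Lambda}{\delta}\Big)^{n/(n+1)}.$$

*Proof.* Let $a=\lfloor(K/2)^{1/n}\rfloor\ge K^{1/n}/4$. Take $a^n$ equal cells as strata, their centers as anchors, and $r_j=L/(2a)\le2\epsilon\rho$. Then $E$ is empty, and Lemma 1 with $N=K-a^n\ge K/2$ gives the upper bound. Appendix A proves the lower bound for every $K\ge1$. The formula for $K^*$ follows from $\psi(\rho)\asymp\rho+\rho^p$. ∎

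For fixed $B$ and $\delta$, the budget is of order $\Lambda^{np/(n+p)}$. Raising $B$ lets the adversary concentrate the parameter, and at $B=\Lambda^n$ the formula returns the worst-case cost $\Lambda^n$.

### 3.3 Two-Round Sampling on Any Parameter Space

Parameters may lie on a manifold, or include a whole disturbance signal. Covering numbers can then greatly overstate the cost, as Section 4.2 shows. The right quantity counts separated sets that are large enough to matter. It is a relative of the separation distance of Gromov (1999).

**Definition 4 (Hiding Number).** For $\eta>0$, let $\kappa(\eta)$ be the largest $k\ge2$ for which, for some $t>0$, there are $t$-separated Borel sets $A_1,\dots,A_k$ with
$$\pi(A_i)\ \ge\ \frac{\eta}{\min\{k,\ \psi(\Lambda t)\}}\qquad\text{for all }i .$$
If there is no such $k$, let $\kappa(\eta)=1$.

This number is finite. Indeed, take a compact $F$ with $\pi(\mathcal X\setminus F)<\eta/2$. More than $k/2$ of the sets meet $F$, so $t\le\operatorname{diam}F$ and $k\le\psi(\Lambda\operatorname{diam}F)/\eta$.

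A gap of width $t$ lets a model reach about $\psi(\Lambda t)$ distinguishable outputs, and each output can be hidden in any of the $k$ sets. The next theorem says that this is essentially the only obstacle to fast validation.

**Theorem 2.** *Let $p\ge2$, $0<\delta<1/4$, $\eta=\delta/B$ and $\bar\kappa=\kappa(\eta/8)$. On every parameter space,*
$$c_p\,\kappa(17\eta)\ \le\ K^*(\delta)\ \le\ C_p\,\bar\kappa\,\log^p(2\bar\kappa)\,\log^{p+1}(1/\eta),$$
*where $c_p,C_p>0$ depend only on $p$. Algorithm 1 achieves the upper bound, with strata, radii and random anchors that depend on neither $G$ nor $y$.*

*Proof.* See Appendix B. ∎

Up to the stated factors, therefore, no sequential search has a better minimax guarantee than two parallel batches.

### 3.4 Two-Round Sampling with Unknown-but-Bounded Noise

Model invalidation often assumes nothing about the noise except its size. Fix a slack $0<\alpha\le\epsilon/2$, known to the monitor. Let $\delta^*_\alpha(K)$ be the minimax rate when $x$ has density at most $B$ with respect to $\pi$, and $y$ is any measurable function of $x$ with $\|y-G(x)\|\le\epsilon-\alpha$. An adversary can now place $G(x)$ near a corner of $Q(y,\epsilon)$, where witnesses are scarce.

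**Theorem 3.** *On the cube, let $p\ge2$ and $K\ge2$, and suppose that $r=LK^{-1/n}$ satisfies $r\ge192\,n\,\alpha\log^2(2K)$. Then*
$$\min\{1/16,\ c\,\Phi\}\le\delta^*_\alpha(K)\le C\,\Phi,\qquad\text{where}\quad\Phi=\frac BK\Big(\frac r\alpha\Big)^{p-1}\Big(1+\frac r\epsilon\Big).$$
*A sound two-round monitor achieves the upper bound.*

*Proof.* See Appendix C. ∎

Fix $B$ and $\delta<1/16$. For $\alpha=\epsilon/2$ and $\Lambda\to\infty$, the optimal budget is again of order $\Lambda^{np/(n+p)}$. For fixed $L,\epsilon$ and $\alpha\to0$, it is of order
$$(L/\alpha)^{n(p-1)/(n+p-1)},$$
compared with $(L/\alpha)^n$ for a grid. In both limits $r/\alpha$ grows polynomially in these budgets, so the hypothesis holds.

### 3.5 Sample Re-use

We now restore the input. Let $G$ be $L$-Lipschitz on $[0,1]^n\times[0,1]^m$, with $m\ge0$. The monitor makes $M\ge1$ adaptive evaluations in advance and remembers them. It then receives $(u,y)$, makes $K$ more evaluations, and validates $y$ against $G(\cdot,u)$. Let $\delta^*(M,K)$ be the minimax rate for the nominal traces of Definition 3, with the supremum also taken over $u$.

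**Theorem 4.** *Let $K\ge2$ and $\rho_+=\Lambda\min\{K^{-1/n},M^{-1/(n+m)}\}$. A sound monitor achieves $\delta^*(M,K)\le B\psi(2\rho_+)/K$. If $p>n$ and $\rho_+\ge C$, then*
$$\delta^*(M,K)\asymp\min\{1,\ B\rho_+^p/K\}.$$

*Proof.* See Appendix D. ∎

In this regime, stored samples gain only a constant factor until $M$ exceeds $K^{1+m/n}$. Beyond that point, the runtime budget for a given small rate falls as $M^{-p/(n+m)}$.

## 4. Worked Examples

The figures in this section are computed from the bounds above. They are not measurements.

### 4.1 Mountain Car

The mountain car model of Carpenter et al. (2021) has a $1.8\times0.14$ parameter box, $p=2$, $L=3.47$ and $\epsilon=0.005$. Take $\pi$ uniform. A $129\times10$ grid gives $r_j/\epsilon\le4.858$, and hence $\psi(r_j/\epsilon)\le33.32$. With $N=1230$, Lemma 1 bounds the false-alarm rate by $0.01B$. The $2520$ evaluations take about $5.5$ ms at the reported mean evaluation time.

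Here $n=p=2$, so the exponent falls from $2$ to $1$. The gain is smaller when $p$ is much larger than $n$. For the underwater vehicle of the same paper, $n=4$ and $p=10$, and the exponent falls from $4$ to $20/7$.

### 4.2 A Long Disturbance Sequence

Let $\mathcal X=[0,1]^n\times S^{D-1}$, where the sphere holds a disturbance sequence of unit energy. Use the uniform measure, and the maximum of the infinity metric on the first factor and the Euclidean metric on the second. Fix $p\ge2$, $B$ and $\delta<1/16$, and suppose $\Lambda\ge2$ and $D\ge\Lambda^2$. A grid has size exponential in $D$. Nevertheless, $K^*(\delta)$ is of order $\Lambda^{np/(n+p)}$, uniformly in $D$.

The lower bound comes from models that ignore the disturbance. For the upper bound, Lévy's inequality gives $\mathbb P[|f(\xi)-f(\xi')|>s]\le4e^{-c_0Ds^2}$ for 1-Lipschitz $f$, independent uniform $\xi,\xi'\in S^{D-1}$, and an absolute $c_0>0$. Use as strata the cells of Theorem 1 times the sphere, and anchor each at its cell center and a random disturbance. With radii $(2\rho+C')\epsilon$, where $C'$ depends on $p,B,\delta$, we have $\mathbb E\,\pi(E)\le\delta/(2B)$. Lemma 1 then gives a rate of at most $\delta/2+B\psi(2\rho+C')/K$.

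### 4.3 Use in a Closed Loop

On the cube, Algorithm 1 can be interrupted at any point of its second round. If the trace is still unexplained, it can report the bound (1) for the current $N$. For a nominal trace, the probability that this report ever falls to $\delta$ is at most $\delta$, because that event is the failure of a fixed number of samples.

Carpenter et al. (2021) consider acting when more than two thirds of the traces in a window are flagged. If each trace is nominal with false-alarm rate at most $\delta$, then by Markov's inequality a given window triggers with probability at most $3\delta/2$. This holds under any dependence between the traces.

## 5. Conclusion and Future Work

Validation with a timeout can be given a rigorous false-alarm guarantee. For $p\ge2$, two rounds of sampling are optimal up to constants on a cube, and optimal up to the factors of Theorem 2 on any parameter space. Several questions remain. Our constants grow at least exponentially with $p$. Theorem 2 counts model evaluations and does not construct its strata efficiently, and we do not know whether its logarithmic factors are needed. The lower bound for re-use is open when $p\le n$.

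## Appendix A. Proof of the Lower Bound in Theorem 1

Hiding a bump where an algorithm does not look is a classical technique (Novak, 1988). Here a single bump is too rarely responsible for the trace. We hide many bumps, whose values avoid one another's peaks, so that finding one does not explain another.

A *fan* of size $R$ and length $\ell$ is a family of 1-Lipschitz paths $\gamma_1,\dots,\gamma_R:[0,\ell]\to\mathbb R^p$ starting at $0$. Its endpoints are $\zeta_i=\gamma_i(\ell)$. A vector $w$ *exposes* the fan if each $\zeta_i+w$ is farther than $\epsilon$ from $0$ and from every path $\gamma_j$ with $j\ne i$. Exposure is preserved if we delete paths, or lengthen them by waiting at their endpoints.

**Lemma 2.** *Let $A_1,\dots,A_k$ be nonempty and $t$-separated, with $k\ge8K$. Take a fan of length $Lt/3$ and size $R\le\lceil k/2\rceil$. For each injection $\sigma:[R]\to[k]$ there is a model $G_\sigma$, equal to $\zeta_i$ on $A_{\sigma(i)}$, such that the following holds. For every $i$ and every exposing $w$, any monitor with budget $K$ alarms on $(G_\sigma,\zeta_i+w)$ with probability at least $1/4$ when $\sigma$ is uniformly random.*

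*Proof.* Define
$$G_\sigma(x)=\sum_{i=1}^R\gamma_i\big(L\,(t/3-d(x,A_{\sigma(i)}))_+\big).$$
The terms are $L$-Lipschitz and have disjoint supports. If $x$ and $x'$ lie in the supports of different terms, belonging to sets $A$ and $A'$, then
$$\|G_\sigma(x)-G_\sigma(x')\|\le L\big(2t/3-d(x,A)-d(x',A')\big)\le L\,d(x,x').$$
So $G_\sigma$ is a model, and so is the map $G'$ obtained by deleting its $i$th term.

The trace $\zeta_i+w$ is inconsistent with $G'$, so the run on $G'$ alarms with probability at least $1/2$. Condition on the monitor's randomness and on $\sigma(j)$ for all $j\ne i$. This fixes the run on $G'$, while $\sigma(i)$ remains uniform over $k-R+1>k/2$ indices. The open $t/2$-neighborhoods of the sets are disjoint, so the run enters that of $A_{\sigma(i)}$ with probability at most $2K/k\le1/4$. If it does not, the runs on $G'$ and $G_\sigma$ coincide. ∎

**Lemma 3.** *Let $p\ge2$ and $H=\{y:y_p=0\}$. For each integer $h\ge1$ there is a fan of size $h^p$ and length $12h\epsilon$ in which each endpoint is at distance at least $3\epsilon$ from $H$ and from all other paths. The paths are nondecreasing in every coordinate.*

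*Proof.* For each $z\in\{6\epsilon,12\epsilon,\dots,6h\epsilon\}^p$, follow the segments
$$0\ \to\ (z_1-3\epsilon,0,\dots,0)\ \to\ (z_1-3\epsilon,z_2,\dots,z_p)\ \to\ z .$$
Their total length is at most $12h\epsilon$. The first segment lies in $H$, which is at least $6\epsilon$ from all endpoints. On the second, the first coordinate is an odd multiple of $3\epsilon$. The third stays within $3\epsilon$ of $z$, and endpoints are at least $6\epsilon$ apart. ∎

**Proposition 1.** *Let $p\ge2$. If there are $k\ge8K$ Borel sets that are $t$-separated and each have measure at least $b>0$, then*
$$\delta^*(K)\ge\tfrac14\min\big\{1,\ Bbk/2,\ 78^{-p}Bb\,\psi(\Lambda t)\big\}.$$

*Proof.* Put $\ell=Lt/3$ and $v=\ell/\epsilon$. We choose a fan of size $R$ and a set $\Omega\subseteq Q(0,\epsilon)$ of exposing vectors, with uniform probability $q$.

If $v\ge12$, apply Lemma 3 with $h=\lfloor v/12\rfloor\ge(1+v)/26$. Keep $R=\min\{\lceil k/2\rceil,h^p\}$ paths and take $\Omega=Q(0,\epsilon)$.

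If $v<12$, use the single path $s\mapsto(0,\dots,0,s)$ and $\Omega=\{w\in Q(0,\epsilon):w_p>\epsilon-\ell\}$. By convexity, $q=\min\{1,v/2\}\ge v/12\ge\psi(v)/\psi(12)$.

Since $\psi(v)\ge3^{-p}\psi(\Lambda t)$, both cases give $Rq\ge\min\{k/2,\,78^{-p}\psi(\Lambda t)\}$.

For each $\sigma$, give every set $A_{\sigma(i)}\times\Omega$ the mass $\min\{Bbq,1/R\}$, spread proportionally to $P_0$. This measure has a density $f\le B$ and total mass at most $1$. Adding $\theta(B-f)$, for a suitable $\theta\in[0,1]$, makes it a nominal law. By Lemma 2, the false-alarm probability averaged over $\sigma$ is at least
$$\tfrac14\min\{1,\ BbRq\}.\tag{2}$$
Some $\sigma$ attains this bound. ∎

To finish the proof of Theorem 1, let $a=\lceil(8K)^{1/n}\rceil\le16K^{1/n}$. Divide the cube into $k=a^n$ cells and shrink each about its center by the factor $1-1/(2n)$. The resulting sets satisfy the hypotheses of Proposition 1 with
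$$8K\le k\le2^{n+3}K,\qquad b=\frac1{2k},\qquad t=\frac1{2na}\ge\frac{K^{-1/n}}{32n}.\tag{3}$$
Hence $\delta^*(K)\ge\min\{1/16,\ cB\psi(\rho)/K\}$. ∎

## Appendix B. Proof of Theorem 2

**Lower bound.** Let $k=\kappa(17\eta)$ and $g=78^p$. We show that $K^*(\delta)\ge k/(16g)$. This is trivial if $k\le16g$.

Otherwise, take the sets of Definition 4, which have measure at least $b=17\eta/\min\{k,\psi(\Lambda t)\}$. Merge them in groups of $g$. This gives $k'=\lfloor k/g\rfloor\ge k/(2g)$ sets that are $t$-separated and have measure at least $gb$. For $K\le k'/8$, Proposition 1 yields
$$\delta^*(K)\ge\min\Big\{\frac14,\ \frac{Bb}{16}\min\{k,\psi(\Lambda t)\}\Big\}=\min\Big\{\frac14,\frac{17\delta}{16}\Big\}>\delta .$$

**Upper bound.** We first show that a set without many separated subsets has a large subset on which all Lipschitz functions concentrate. The proof combines recursive sparse cuts, as in Kannan et al. (2004), with the expansion argument of Gromov and Milman (1983).

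**Lemma 4.** *Let $W$ be a Borel set with $\pi(W)=\omega>0$. Let $t>0$, let $k\ge2$ be an integer, let $0<\beta\le1/2$, and put $\lambda=4\lceil\log4k\rceil\lceil\log(1/\beta)\rceil$. At least one of the following holds.*

*(i) $W$ contains $k$ Borel sets that are $t$-separated and each have measure at least $\omega/(4k)$.*

*(ii) $W$ contains a Borel set $S$ with $\pi(S)>\omega/(4k)$ such that, for every 1-Lipschitz $f:\mathcal X\to\mathbb R$ and independent $x,x'\sim\pi(\cdot\mid S)$,*
$$\mathbb P[\,|f(x)-f(x')|>\lambda t\,]\le4\beta .$$

*Proof.* Put $b=\omega/(4k)$, $h=\lceil\log4k\rceil$ and $A^t=\{x:d(x,A)<t\}$. We maintain a $t$-separated family, starting from $\{W\}$. Suppose a member $S$ with $\pi(S)>b$ has a Borel subset $A$ with
$$\beta\pi(S)\le\pi(A)\le\tfrac12\pi(S),\qquad\pi(A^t\cap S)\le\big(1+\tfrac1{2h}\big)\pi(A).\tag{4}$$
Then we cut $S$, replacing it by $A$ and $S\setminus A^t$. Both have measure at most $(1-\beta)\pi(S)$, so the process ends after finitely many cuts.

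Each cut discards measure at most $\pi(A)/(2h)$. When a point falls in the set $A$ of a cut, the measure of its member at least halves. Only members of measure above $\omega/(4k)$ are cut, so this happens at most $h$ times to any point. The total measure discarded is therefore at most $\omega/2$.

Suppose all final members have measure at most $b$. Their total measure is at least $2kb$, so they can be grouped greedily into $k$ sets with measures in $[b,2b)$. This gives (i).

Otherwise some final member $S$ has $\pi(S)>b$ and no subset satisfying (4). Let $\mu=\pi(\cdot\mid S)$, let $a$ be a $\mu$-median of $f$, and let $U_i=\{x\in S:f(x)>a+it\}$. Then $U_i^t\cap S\subseteq U_{i-1}$. If $\mu(U_{\lambda/2})\ge\beta$, each $U_i$ with $1\le i\le\lambda/2$ satisfies the first condition in (4) and so violates the second. It follows that
$$\tfrac12\ge\mu(U_0)\ge\big(1+\tfrac1{2h}\big)^{\lambda/2}\beta\ge2^{\lceil\log(1/\beta)\rceil}\beta\ge1,$$
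a contradiction. The same argument applies to $-f$. Hence $\mu(|f-a|>\lambda t/2)\le2\beta$, which gives (ii). ∎

We now construct the strata. Let $k=\bar\kappa+1$, $\beta=\eta/(16p)$ and $W_1=\mathcal X$. While $\omega_j=\pi(W_j)\ge\eta/2$, define $t_j$ by
$$\psi(\Lambda t_j)=\frac{k\eta}{2\omega_j}\le k,$$
and apply Lemma 4 to $W_j$ and $t_j$. Case (i) would give $k$ separated sets of measure at least $\omega_j/(4k)=(\eta/8)/\psi(\Lambda t_j)$, contradicting $k>\kappa(\eta/8)$. So case (ii) supplies a stratum $C_j$, and we set $W_{j+1}=W_j\setminus C_j$.

Each step removes more than a $1/(4k)$ fraction of the remaining measure, so the construction stops after some number $J$ of steps. With $T=1+\ln(2/\eta)$,
$$\frac J{4k}\le\sum_{j=1}^J\frac{\pi(C_j)}{\omega_j}\le1+\sum_{j<J}\ln\frac{\omega_j}{\omega_{j+1}}\le T .$$

Draw each anchor $c_j$ from $\pi(\cdot\mid C_j)$ and put $r_j=\lambda Lt_j$. Applying (ii) to the $p$ coordinates of $G/L$ gives
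$$\mathbb E\,\pi(E)\le\eta/2+4p\beta=3\eta/4 .$$
Moreover,
$$\sum_j\pi(C_j)\,\psi(r_j/\epsilon)\le\lambda^p\sum_j\pi(C_j)\frac{k\eta}{2\omega_j}\le\frac{\lambda^pkT\eta}2 .$$
Take $N=\lceil\lambda^pkT\rceil$. Averaging Lemma 1 over the anchors bounds the false-alarm rate by $B\eta\,(3/4+1/(2e))\le\delta$. The number of evaluations is $J+N\le4kT+\lceil\lambda^pkT\rceil$, which has the claimed order. ∎

## Appendix C. Proof of Theorem 3

**Upper bound.** The monitor uses the dyadic decomposition of range trees (Bentley, 1979). The analysis is a leave-one-out argument, like those of the scenario approach (Calafiore and Campi, 2005). As before, it suffices to take $B=1$.

*The monitor.* The first round is that of Theorem 1. Write $\hat G(x)=z_j$ for $x\in C_j$, so that $\|G(x)-\hat G(x)\|\le\bar r:=2r$. Translate the output space so that all $z_j$ lie in $[0,L]^p$. Let $h\ge1$ be the least integer with $2^{h-1}\bar r>L$. Then $h\le\log(2K)$. The dyadic intervals of level $l\in\{0,\dots,h-1\}$ are the half-open intervals of length $2^l\bar r$ that tile $[0,2^{h-1}\bar r)$.

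In coordinate $i$, consider the level-0 intervals that meet $[y_i-\epsilon-\bar r,\ y_i+\epsilon+\bar r]$. Those contained in $[y_i-\epsilon+\bar r,\ y_i+\epsilon-\bar r]$ can be merged into at most $2h$ disjoint dyadic intervals, which we call *inner*. At most six remain, and we call them *outer*.

Form all product boxes $D$ of these intervals. The *type* $I\subseteq[p]$ of a box is its set of outer coordinates. For each box with $I\ne\emptyset$ and with $X_D=\hat G^{-1}(D)$ nonempty, evaluate $G$ at
$$N_I=\Big\lfloor\frac{K}{2\cdot8^p\,h^{p-|I|}}\Big\rfloor$$
independent uniform points of $X_D$. There are at most $6^{|I|}(2h)^{p-|I|}$ boxes of type $I$, so this round uses at most $K/2$ evaluations. Accept exactly when an anchor or a sample is a witness.

*When a sample is a witness.* For the true parameter $x$, the point $\hat G(x)$ lies in one of the boxes $D$. Every $x'\in X_D$ has $|G_i(x')-y_i|\le\epsilon$ in the inner coordinates. If $I=\emptyset$, the anchor of the cell of $x$ is a witness. Suppose then that $I\ne\emptyset$, and let $i_0=\min I$.

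For signs $s\in\{\pm1\}^I$ and $v\in\mathbb R^I$, call $s_{i_0}v_{i_0}$ the *height* of $v$, and call the numbers $s_iv_i-s_{i_0}v_{i_0}$, $i\in I\setminus\{i_0\}$, its *offsets*. Partition $\mathbb R^I$ into *tubes* by rounding the height down to a multiple of $\epsilon/2$ and each offset down to a multiple of $\alpha$. A parameter $x'$ inherits the tube and height of $(G_i(x'))_{i\in I}$. On $X_D$ these vectors lie in a cube of side $3\bar r$, so they meet at most
$$T_I=(2+6\bar r/\epsilon)(2+6\bar r/\alpha)^{|I|-1}$$
tubes.

Choose $s$ so that $s_i(y_i-G_i(x))\in[0,\epsilon-\alpha]$ for all $i\in I$. If $x'\in X_D$ is in the same tube as $x$ and is at least as high, then
$$-\alpha\le s_i(G_i(x')-G_i(x))\le\epsilon/2+\alpha\le\epsilon\qquad(i\in I),$$
so $x'$ is a witness. An alarm therefore requires $x$ to be strictly higher than every sample of $D$ in its tube.

*The probability of an alarm.* The adversary influences $I$, $s$ and the levels of the inner intervals, so we take a union bound over these. For the analysis, draw the samples for every possible pair $(I,D)$ in advance.

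Fix $I$, $s$ and the levels. The boxes of that shape partition $[0,2^{h-1}\bar r)^p$. Given $x\in X_D$, the point $x$ and the $N_I$ samples are independent and identically distributed. At most $T_I$ of these points are strictly highest in their tubes, so $x$ is such a point with probability at most $T_I/(N_I+1)$. Hence
$$\mathbb P[\text{alarm}]\le\sum_{I\ne\emptyset}2^{|I|}h^{p-|I|}\frac{T_I}{N_I+1}\lesssim\frac{1+r/\epsilon}K\sum_{j=1}^p\Big(\frac r\alpha\Big)^{j-1}h^{2(p-j)}.$$
Since $h^2\le r/\alpha$, this is at most $C\Phi$.

**Lower bound.** Use the sets in (3), so that $\ell=Lt/3\ge r/(96n)\ge2\alpha$. We construct a fan of length $\ell$ exposed by $w=(\epsilon-\alpha)(1,\dots,1)$.

For an integer $g\ge1$, let
$$V_g=\Big\{v\in(2\alpha\mathbb Z_{\ge0})^p:\ \sum_iv_i=2\alpha g\Big\},\qquad|V_g|\gtrsim g^{p-1}.$$
A point within $\epsilon$ of $v+w$ has $i$th coordinate at least $v_i-\alpha$ for all $i$. If $v\in V_g$ and $v'\in V_g\cup\{0\}$ are distinct, then $v'_i\le v_i-2\alpha$ for some $i$. Consequently,
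$$\text{no point that is coordinatewise at most }v'\text{ is within }\epsilon\text{ of }v+w.\tag{5}$$

If $\ell<13\epsilon$, take $g=\lfloor\ell/(2\alpha)\rfloor$ and the segments from $0$ to the points of $V_g$. By (5), $w$ exposes this fan.

If $\ell\ge13\epsilon$, take $g=\lfloor\epsilon/(2\alpha)\rfloor$ and the fan of Lemma 3 with parameter $\lfloor\ell/(13\epsilon)\rfloor$. For each endpoint $z$ and each $v\in V_g$, extend the path to $z$ by the segment from $z$ to $z+v$. The extensions have length at most $\epsilon$, so the total length is at most $\ell$. A point within $\epsilon$ of $z+v+w$ is at distance less than $3\epsilon$ from $z$. It therefore lies on no path through another endpoint $z'$. By monotonicity and (5), translated by $z$, it lies on no other path through $z$ and is not $0$. So $w$ exposes this fan too.

In both cases the size is at least $c\,(r/\alpha)^{p-1}(1+r/\epsilon)$. Delete paths, if necessary, until at most $\lceil k/2\rceil$ remain, and let the adversary choose $y=G(x)+w$. The argument for (2), applied to the law of $x$ alone, gives
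$$\delta^*_\alpha(K)\ge\tfrac14\min\{1,BbR\}\ge\min\{1/16,\ c\,\Phi\}.\qquad∎$$

## Appendix D. Proof of Theorem 4

Put $K_+=\max\{K,M^{n/(n+m)}\}$, so that $\rho_+=\Lambda K_+^{-1/n}$.

**Upper bound.** If $K_+=K$, use the monitor of Theorem 1, whose upper bound holds for every $p$. Otherwise let $a=\lfloor M^{1/(n+m)}\rfloor$ and store $G$ at the centers of $a^{n+m}$ equal cubes. Given $u$, let $z_j$ be the stored value of a cube containing $C_j\times\{u\}$, where $C_j$ ranges over the $a^n$ parameter cells. It approximates $G(\cdot,u)$ on $C_j$ within $r=L/(2a)\le\epsilon\rho_+$.

Run Algorithm 1 with these values, radii $r$ and $N=K$, but accept in step 1 only if $\|z_j-y\|\le\epsilon-r$. This is sound. In the proof of Lemma 1, with $v=r/\epsilon$, the volume ratio becomes at most $(1+v)^p-(1-v)_+^p\le2\psi(v)$. The rate is therefore at most $2B\psi(\rho_+)/(eK)$.

**Lower bound.** Let
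$$a=\lceil(32K)^{1/n}\rceil,\qquad k=a^n,\qquad g=\lceil(8K_+/K)^{1/n}\rceil,\qquad\tau=\frac1{2ga}.$$
Divide $[0,1]^n$ into $g^n$ equal cubes, and call their concentric half-size cubes *cores*. Divide $[0,1]^m$ into cubes of side $\tau$. A *site* is the product of a core and an input cube. Each site consists of $k$ cubes of side $\tau$, called *blocks*. The number of sites is
$$g^n\tau^{-m}\ge8(K_+/K)\,K_+^{m/n}\ge8M/K .$$

*The random model.* Let $\theta:[0,1]\to\mathbb R$ be continuous, constant on the middle half of each interval $[j/g,(j+1)/g]$, and of slope $L/2$ elsewhere. Define
$$G_0(x,u)=(\theta(x_1),\dots,\theta(x_n),0,\dots,0).$$
Since $p>n$, this map takes values in $H$. It is constant on each core, and these constants are at least $L/(4g)$ apart.

Put $\ell=L\tau/8\le L/(16g)$. Then $\ell\asymp\epsilon\rho_+$, so $\ell\ge12\epsilon$ if $C$ is large enough. Take $R=\min\{\lceil k/2\rceil,\lfloor\ell/(12\epsilon)\rfloor^p\}$ paths from Lemma 3. Independently in each site, assign them to blocks by a uniform random injection. On a block $P$ that receives path $i$, add to $G_0$ the bump
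$$\gamma_i\big(\min\{\ell,\ \tfrac L2\operatorname{dist}(\cdot,\partial P)\}\big).$$
It equals $\zeta_i$ on the concentric half-size cube of $P$, which we call its *plateau*. The bumps are $L/2$-Lipschitz and vanish on block boundaries, so the resulting map $G$ is $L$-Lipschitz.

*A hard trace.* Fix $i$ and $w\in Q(0,\epsilon)$. Choose a site $s$ uniformly and independently of $G$. Let $u$ be the center of its input cube, let $o$ be the value of $G_0$ on it, and put $y=o+\zeta_i+w$. Let $G'$ be $G$ with bump $i$ of site $s$ deleted.

Every value of $G'(\cdot,u)$ lies in $H$, or on a path $o+\gamma_j$ with $j\ne i$, or within $\ell$ of the value of $G_0$ on another core. All these points are at least $3\epsilon$ from $o+\zeta_i$, by Lemma 3 and because $L/(4g)-2\ell\ge2\ell$. So $(u,y)$ is inconsistent with $G'$, and the run on $G'$ alarms with probability at least $1/2$.

The runs on $G$ and $G'$, including their stored evaluations, agree until they enter the interior of the deleted bump's block. This requires one of two events.

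- The run on $G$ makes more than $K$ of its stored evaluations in the interior of $s$. These evaluations are independent of $s$, and there are at least $8M/K$ sites. By Markov's inequality, the probability is at most $1/8$.
- One of the first $2K$ evaluations that the run on $G'$ makes in the interior of $s$ enters the block. Given $s$, the positions of all other bumps and the monitor's randomness, the block is uniform among more than $k/2$ candidates. The probability is at most $4K/k\le1/8$.

Hence the run on $G$ alarms with probability at least $1/4$.

*The false-alarm rate.* At the center $u$ of any input cube, the $g^nR$ plateaus have parameter sections of equal volume, and their total volume is $4^{-n}R/k$. As in (2), there is a nominal law that gives them equal shares of the mass $\min\{1,4^{-n}BR/k\}$, with uniform noise. Averaging over $G$ and the input cube gives
$$\delta^*(M,K)\ge\tfrac14\min\{1,\ 4^{-n}BR/k\}\gtrsim\min\{1,\ B\rho_+^p/K\}.\qquad∎$$
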